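# How many independent $p$-values can a uniform filter keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ independent $p$-values, each uniform with probability $1-\varepsilon$ and otherwise drawn from an unknown density $f$. The uniform filter of Jiang and Morgenthaler keeps about $\xi m$ of them, and its analysis treats these as an independent sample. For fixed $\varepsilon<\xi$, their limiting distribution is the mixture in which $f$ has weight $\varepsilon/\xi$. We determine how large an independent sample from this enriched mixture any filter can deliver. Let $0<\varepsilon\le\xi\le1/2$ depend arbitrarily on $m$. Then $k\le m$ values can be kept, with total variation error vanishing uniformly over unimodal $f$, if and only if
$$k=o\big(\xi\{m(\xi-\varepsilon)+\sqrt m+1/\varepsilon\}\big).$$
For fixed $0<\varepsilon<\xi<1$ and Hölder continuous unimodal $f$, the critical value of $k/m$ is exactly $\xi(\xi-\varepsilon)/(1-\varepsilon)$. Below it, one explicit filter works for each such $f$. Above it, every procedure fails for some smooth unimodal $f$, even if it may invent new values.

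**keywords**: Filtering of $p$-values, two group model, rare alternatives, deficiency, Bernoulli factory, Poisson thinning.

## 1 Introduction

When many hypotheses are tested and few are false, the $p$-values of interest lie in a large uniform background. In the two group model, $P_1,\dots,P_m$ are independent with density
$$\tilde f(t)=1-\varepsilon+\varepsilon f(t),\qquad 0<t<1,$$
where $\varepsilon$ is the probability of an alternative and $f$ is the density of its $p$-value. For long-tailed test statistics the peak of $f$ need not be at zero. It can then pay to search for clusters, as shown by Chi (2007), Chen, Ying and Arias-Castro (2018) and Arias-Castro and Ying (2019).

Jiang and Morgenthaler (2024) propose to remove the background first. Their fixed-length filter visits the midpoints of $\lceil(1-\xi)m\rceil$ equal bins, and at each one deletes the nearest remaining $p$-value. Subtracting a uniform component of mass $1-\xi$ leaves, for $\xi\ge\varepsilon$, the density
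$$f^*=\frac{\tilde f-(1-\xi)}{\xi}=1-\frac\varepsilon\xi+\frac\varepsilon\xi f. \tag{1}$$
They estimate the mode from the survivors, and the proof of their Theorem 3 bounds a variance as though the survivors were independent. An independent sample from $f^*$ would be valuable well beyond mode estimation. Any method for independent data could be applied to it with its usual guarantees.

The fixed-length filter does not provide such a sample (Proposition 1). This article asks what the best possible filter provides. The answer for unimodal $f$ and $\varepsilon\le\xi\le1/2$ is governed by
$$k^*=\xi\Big\{m(\xi-\varepsilon)+\sqrt m+\frac1\varepsilon\Big\}. \tag{2}$$
The worst-case error with $k\le m$ survivors can be made to vanish precisely when $k/k^*\to0$ (Theorem 1). There is no logarithmic gap, and $f$ may be unbounded or discontinuous.

For fixed $\varepsilon<\xi$ and unimodal densities satisfying a mild continuity condition, we also find the exact constant (Theorem 2). The critical fraction is
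$$\kappa^*=\frac{\xi(\xi-\varepsilon)}{1-\varepsilon}. \tag{3}$$
For the values $\varepsilon=0.01$ and $\xi=0.05$ in the first table of Jiang and Morgenthaler, this is about $0.2\%$ of the $p$-values, whereas their filter keeps $5\%$. Our constructions only delete $p$-values, and our lower bounds cover all randomized transformations of the data.

## 2 Filters with independent output

Throughout, $a=1-\xi$ and $\eta=\xi-\varepsilon$, so that $\xi f^*=\tilde f-a=\eta+\varepsilon f$. A density is *unimodal* if it is nondecreasing on $(0,\vartheta)$ and nonincreasing on $(\vartheta,1)$ for some $\vartheta\in[0,1]$. The constant $C$ may change from line to line.

**Definition 1.** A *procedure* $\mathcal T$ of size $k$ is a randomized map from $(0,1)^m$ to $(0,1)^k$. It may depend on $\varepsilon$ and $\xi$, but not on $f$. It is a *filter* if it returns $k$ of its inputs, with distinct indices, in some order. Its *error* $\Delta(\mathcal T,f)$ is the total variation distance between the law of $\mathcal T(P_1,\dots,P_m)$ and that of $k$ independent draws from $f^*$.

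### 2.1 Fixed-length filters

We first confirm that (1) is the right target. We also show that the dependence among the survivors persists in a random subsample of any positive proportion.

**Proposition 1.** *Fix $0<\varepsilon<\xi<1$ and any density $f$. Let $N(t)$ and $S(t)$ count the $p$-values in $(0,t]$ before and after the fixed-length filter. With probability tending to one,*
$$\sup_t|S(t)-N(t)+amt|\le C\log m. \tag{4}$$
*If $k$ survivors are drawn at random without replacement and $k/m\to\kappa\in(0,\xi]$, the error tends to one.*

**Proof.** Cut $(0,1)$ into equal cells whose length $h$ is about a large multiple of $(\log m)/m$. Since $\tilde f\ge a+\eta$, Chernoff's bound shows that, with probability tending to one, each cell holds at least $(a+\eta/2)mh$ $p$-values. On this event, every interval of length at least $\ell=Ch$ holds more $p$-values than grid points.

Suppose a grid point finds no remaining $p$-value within distance $\ell$. Let $I$ be the largest interval around it that is free of remaining $p$-values. Its length is at least $\ell$. Every $p$-value of $I$ was deleted by a grid point in $I$, because a grid point outside would have preferred the remaining $p$-value at an end of $I$. This contradicts the preceding count. Each deletion therefore occurs within $\ell$ of its grid point, which gives (4).

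Now take $D$ bins of equal $f^*$-probability and put $\rho=\kappa/\xi$. Let $\tilde\Sigma$ and $\Sigma^*$ be the covariance matrices of the bin indicators under $\tilde f$ and $f^*$. Center the bin counts of the subsample at $k/D$ and divide by $\sqrt{k/D}$. By (4) and the multinomial and hypergeometric central limit theorems, they converge to a centered normal vector with covariance
$$D\{(\rho/\xi)\tilde\Sigma+(1-\rho)\Sigma^*\}.$$
Because $\tilde f/f^*$ is bounded, this matrix has bounded norm and trace $D(1+\rho a/\xi)+O(1)$. Let $m\to\infty$ and then $D\to\infty$. Pearson's statistic divided by $D$ converges to $1+\rho a/\xi>1$, whereas for an independent sample from $f^*$ it converges to $1$. ∎

By (4), the survivors inherit the fluctuations of all $m$ $p$-values. This does not prevent consistent estimation of the mode, but it rules out treating them as independent.

### 2.2 Unimodal alternatives of any frequency

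**Theorem 1.** *Let $0<\varepsilon\le\xi\le1/2$ and $1\le k\le m$, and put $\Lambda=k/k^*$ with $k^*$ as in (2). The following statements hold with absolute constants $C,c_0>0$, the suprema being over unimodal densities.*

*(a) If $\Lambda\le1$, some filter of size $k$ satisfies $\sup_f\Delta(\mathcal T,f)\le C\Lambda\log(e/\Lambda)$.*

*(b) Every procedure of size $k$ satisfies*
$$\sup_f\Delta(\mathcal T,f)\ge c_0\min(1,\Lambda)^5\qquad\text{and}\qquad\sup_f\Delta(\mathcal T,f)\ge1-C\Lambda^{-1/8}.$$

*In particular, the smallest worst-case error tends to zero if and only if $k/k^*\to0$, and it tends to one if $k/k^*\to\infty$.*

The filter in (a) adds artificial uniform points to the data. It then keeps real points with a probability given by the local excess of real over artificial points. Different decisions consult disjoint sets of neighbors, which makes them independent.

Two propositions carry this out. The first represents the excess without any bias, using nonnegative functions of short blocks.

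**Proposition 2.** *Let $X_1,X_2,\dots$ be independent signs with mean $d$, and let $\bar X_j$ be the average of the first $2^j$. For each $d_0\in(0,1]$ there are weights $w_j>0$ and nondecreasing functions $\phi_j$ with values in $[0,1]$, vanishing for $x\le0$, such that*
$$\sum_{j\ge1}w_j2^j\le\frac C{d_0}\qquad\text{and}\qquad\sum_{j\ge1}w_j\,\mathbb E_d\phi_j(\bar X_j)=d\quad\text{for all }d\in[d_0,1].$$

**Proof.** Write $(\mathcal H_jg)(x)=\mathbb E[g(\bar X_{j-1})\mid\bar X_j=x]$. This hypergeometric average does not depend on $d$. It fixes affine functions and preserves monotonicity.

Put $\sigma_j=2^{-(j-1)/2}$. Given $\bar X_j=x$, the variable $Z=x-\bar X_{j-1}$ is centered. Hoeffding's (1963) inequality for sampling without replacement gives $\mathbb P(\pm Z\ge z\sigma_j)\le e^{-z^2/2}$ for $z\ge0$. Integrating these tails, we obtain
$$\mathbb E(Z+s\sigma_j)_+\le\sigma_j\big(s_++2e^{-s^2/2}\big)\qquad\text{for all real }s. \tag{5}$$

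For an integer $J\ge2$ to be chosen, set
$$w_j=\sigma_j\big\{(J-j)_++2e^{-(J-j)^2/2}\big\},\qquad t_j=\sum_{i>j}w_i,\qquad b_j=t_0-\sum_{i=1}^j\sigma_i(J-i).$$
Summing around $j=J$ shows that
$$\sum_jw_j2^j\le C2^{J/2},\qquad b_\infty=\sum_j\sigma_j\big\{(j-J)_++2e^{-(J-j)^2/2}\big\}\le C_12^{-J/2}.$$
Take the least $J\ge2$ with $C_12^{-J/2}\le d_0$. This gives the first assertion and $b_\infty\le d_0$.

Let $e_0(x)=t_0-x$, which is nonnegative because $w_1\ge1$. Define recursively
$$e_j=(\mathcal H_je_{j-1}-w_j)_+,\qquad w_j\phi_j=(w_j-\mathcal H_je_{j-1})_+ .$$
Each $e_j$ is nonnegative and nonincreasing, so $\phi_j$ is nondecreasing with values in $[0,1]$. We claim that
$$t_j-x\le e_j(x)\le(b_j-x)_+. \tag{6}$$
The left inequality follows by induction, since $\mathcal H_je_{j-1}(x)\ge t_{j-1}-x$. This also shows that $\phi_j(x)=0$ for $x\le0$. For the right inequality, induction and (5) give
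$$\mathcal H_je_{j-1}(x)\le(b_j-x)_++\mathbb E\{Z+\sigma_j(J-j)\}_+\le(b_j-x)_++w_j.$$

Finally, $w_j\phi_j=w_j+e_j-\mathcal H_je_{j-1}$. The expectations telescope:
$$\sum_{i=1}^jw_i\,\mathbb E_d\phi_i(\bar X_i)=d-t_j+\mathbb E_de_j(\bar X_j).$$
Here $t_j\to0$. For $d\ge d_0\ge b_\infty$, the last term tends to zero by (6) and the law of large numbers. ∎

**Proposition 3.** *Let $0<\varepsilon<\xi\le1$ and $n,c>0$. There is a randomized rule, not depending on $f$, for selecting a subset of a Poisson process of intensity $n\tilde f$ with the following property. For every unimodal $f$, the law of the subset is within $Cc/\eta$ in total variation of a Poisson process of intensity $cn\xi f^*$.*

**Proof.** Add an independent Poisson process of artificial points with intensity $na$. Let $T_1<\dots<T_N$ be the merged points. Put $X_i=1$ if $T_i$ is real and $X_i=-1$ otherwise. We condition on the merged points. The signs are then independent, with means
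$$d_i=\frac{\tilde f(T_i)-a}{\tilde f(T_i)+a}\in[\eta/2,1],$$
and the sequence $(d_i)$ is unimodal. Keeping the $T_i$ independently with probabilities $cd_i$ would produce exactly the desired process. We imitate these ideal decisions.

Apply Proposition 2 with $d_0=\eta/2$, and put
$$\beta=2c\sum_jw_j2^j\le Cc/\eta.$$
We may assume $\beta\le1/2$, since otherwise there is nothing to prove.

*Blocks.* Independently make each integer $i\ge1$ a *candidate of type $j$* with probability $2cw_j$, for $j\ge1$, and a noncandidate otherwise. A candidate of type $j$ needs a block of $2^j$ indices, including its own. Scan from left to right, and give each noncandidate to the most recent candidate whose block is incomplete, if there is one.

Let $i+R_i$ be the last index in the block of candidate $i$. The outstanding demand of $i$ and of later candidates starts at $2^j-1$. It moves as a random walk with steps at least $-1$ and mean step $\beta-1\le-1/2$, and $R_i$ is its hitting time of zero. Given the type, the law of $R_i$ therefore does not depend on $i$, and optional stopping gives
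$$\mathbb E(R_i\mid i\text{ has type }j)\le2^{j+1}. \tag{7}$$

*Decisions.* Delete all noncandidates, and all candidates whose blocks extend beyond $N$. For any other candidate $i$, of type $j$, let $\bar X$ be the average sign in its block. Keep $T_i$ with probability
$$\frac{\mathbf 1\{X_i=1\}\,\phi_j(\bar X)}{1+\bar X_+}. \tag{8}$$
Only real points are kept. Given the types, the blocks are disjoint, so the decisions are independent.

Suppose all signs in the block had mean $d_i$. Then $\mathbb P(X_i=1\mid\bar X)=(1+\bar X)/2$, and (8) would have expectation $\frac12\mathbb E_{d_i}\phi_j(\bar X_j)$. Its average over the type of $i$ is $cd_i$, by Proposition 2. Independent decisions made with these probabilities are thus the ideal ones.

*Error.* Expression (8) equals $A-B$, where
$$A=\mathbf 1\{X_i=1\}\phi_j(\bar X),\qquad B=A\,\frac{\bar X_+}{1+\bar X_+}.$$
Both are nondecreasing in every sign and take values in $[0,1]$. Let $\alpha_j(d)$ be the expectation of $A+B$ when all signs have mean $d$. This function is nondecreasing with values in $[0,2]$. If the means in the block range from $d'$ to $d''$, monotonicity shows that the actual and ideal probabilities differ by at most $\alpha_j(d'')-\alpha_j(d')$.

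Put $v_{j,l}=|\alpha_j(d_{l+1})-\alpha_j(d_l)|$ for $l<N$, $v_{j,N}=1$, and $v_{j,l}=0$ for $l>N$. Unimodality gives $\sum_lv_{j,l}\le5$. The discrepancy at candidate $i\le N$ is at most $\sum_{l=i}^{i+R_i-1}v_{j,l}$, even if its block extends beyond $N$. Couple the decisions one at a time and average over the types. By (7), the probability of any disagreement is at most
$$\sum_j2cw_j\sum_lv_{j,l}\sum_{i\le l}\mathbb P(R_i>l-i\mid i\text{ has type }j)\le10\beta.\qquad∎$$

**Proof of Theorem 1(a).** First let $\varepsilon<\xi\le1$ be arbitrary and let $\omega\ge2$. Draw $N_0\sim\mathrm{Poisson}(n)$ with $n=m/2$. Apply Proposition 3 to the first $N_0$ $p$-values, with $c=\omega k/(n\xi)$. Return $k$ of the selected points, drawn at random without replacement. If $N_0>m$, or fewer than $k$ points are selected, return $P_1,\dots,P_k$ instead.

We have $\mathbb P(N_0>m)\le2/m$. The ideal process has a Poisson$(\omega k)$ number of points, which is below $k$ with probability at most $e^{-\omega/8}$. Given their number, its points are independent draws from $f^*$. Absorbing $2/m$ into the first term, we obtain
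$$\sup_f\Delta(\mathcal T,f)\le\frac{C\omega k}{m\xi\eta}+e^{-\omega/8}. \tag{9}$$

Now take $\omega=8\log(e/\Lambda)$, and consider which of the three terms in (2) is largest.

If it is $m\eta$, then $k/(m\xi\eta)\le3\Lambda$ and (9) applies directly.

If it is $\sqrt m$, then $\eta\le m^{-1/2}\le\varepsilon\le1/2$, so $\xi'=\varepsilon+m^{-1/2}$ lies in $[\xi,1]$. Use the filter for $\xi'$. Since $k/(\xi\sqrt m)\le3\Lambda$, the bound (9) is at most $C\omega\Lambda$. Changing the target from $\xi'$ to $\xi$ adds at most $k(\varepsilon/\xi-\varepsilon/\xi')\le k/(\xi\sqrt m)\le3\Lambda$.

If it is $1/\varepsilon$, return $P_1,\dots,P_k$. The error is at most $k\varepsilon/\xi\le3\Lambda$. ∎

### 2.3 Limits on every procedure

One family of examples accounts for all three terms of $k^*$.

**Proof of Theorem 1(b).** Write $\delta=\sup_f\Delta(\mathcal T,f)$ and $K=m\eta+\sqrt m+1/\varepsilon$, so that $k/\xi=\Lambda K$. Let $I=(0,w]$ with $0<w\le1/2$. For $0\le x\le\varepsilon$, let $f_x$ be constant on $I$ and on its complement, with mass $x/\varepsilon$ on $I$. This density is monotone, hence unimodal. With $w_0=(1-\varepsilon)w$, we have
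$$\chi^2(\tilde f_x,\tilde f_0)=\frac{x^2}{w_0(1-w_0)}\le\frac{4x^2}w,\qquad k\int_If_x^*=\Lambda K(\eta w+x). \tag{10}$$

*First bound.* Let $0<s\le0.004$ and $x=s/K$. Take $w=\min(1/2,x/\eta)$, with $w=1/2$ if $\eta=0$. Then $x/w=\max(2x,\eta)$, and (10) gives $m\chi^2\le4s$. The function $V=\tilde f_x/\tilde f_0-1$ satisfies
$$V\le\frac{\max(2x,\eta)}{1-\varepsilon}\le\frac12,$$
because $\eta/(1-\varepsilon)\le\xi\le1/2$. Under $\tilde f_x$ it has mean $\chi^2$ and second moment at most $3\chi^2/2$.

The likelihood ratio $\mathcal L$ of the $m$ observations satisfies $\log\mathcal L\le\sum_iV(P_i)$. Bennett's (1962) inequality implies that a sum of independent centered variables, each at most $b$ and with total variance at most $\sigma^2$, exceeds $t$ with probability at most $\{e\sigma^2/(bt)\}^{t/b}$. Take $b=1/2$, $\sigma^2=6s$ and $t=5/8\le\log1.9-4s$. This gives
$$\mathbb P_x(\mathcal L>1.9)\le Cs^{5/4}.$$

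Let $E$ be the event that some output lies in $I$. It follows that
$$\mathbb P_x(E)\le1.9\,\mathbb P_0(E)+Cs^{5/4}.$$
Put $q=s\Lambda$ and $q_0=\Lambda K\eta w\le q$. By (10),
$$\mathbb P_0(E)\le q_0+\delta,\qquad\mathbb P_x(E)\ge1-e^{-(q_0+q)}-\delta\ge q_0+q-2q^2-\delta.$$
Combining these inequalities yields
$$2.9\,\delta\ge0.1\,s\Lambda-2s^2\Lambda^2-Cs^{5/4}.$$
For a small absolute constant $c_1$, choose $s=c_1\Lambda^4$ if $\Lambda\le1$ and $s=c_1/\Lambda$ otherwise. The first bound follows.

*Second bound.* We may assume $\Lambda\ge4$. Take
$$x=\frac1{K\sqrt\Lambda},\qquad w=\frac m{K^2\sqrt\Lambda}\le\frac12,\qquad M=\lfloor\Lambda^{1/8}\rfloor,$$
and consider $f_{lx}$ for $l=0,\dots,M-1$. These densities are well defined because $lx\le1/K\le\varepsilon$. By (10) and Pinsker's inequality, each input law is within $\sqrt2M\Lambda^{-1/4}$ of the one with $l=0$.

Among $k$ independent draws from $f^*_{lx}$, the number in $I$ has mean $(m\eta/K+l)\sqrt\Lambda$ and variance at most $M\sqrt\Lambda$. Let $E_l$ be the event that the count differs from this mean by less than $\sqrt\Lambda/2$. By Chebyshev's inequality, $E_l$ has probability at least $1-4M/\sqrt\Lambda$ under its own target.

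The events $E_l$ are disjoint. Hence one of them has probability at most $1/M$ when $\mathcal T$ is applied to data from $\tilde f_0$. For that $l$,
$$\Delta(\mathcal T,f_{lx})\ge1-\frac{4M}{\sqrt\Lambda}-\frac{\sqrt2M}{\Lambda^{1/4}}-\frac1M\ge1-C\Lambda^{-1/8}.\qquad∎$$

**Remark 1.** Let $\varepsilon=m^{-\gamma}$ with $0<\gamma<1$. To give $f$ half of the weight, take $\xi=2\varepsilon$, for which $k^*\asymp1+m^{1-2\gamma}$. To sample from $f$ itself, take $\xi=\varepsilon$, for which $k^*=1+m^{1/2-\gamma}$. When $\gamma\ge1/2$, neither task can be done with vanishing worst-case error even for $k=1$, although about $m^{1-\gamma}$ alternatives are present.

## 3 A filter that keeps the optimal fraction

We now fix $\varepsilon$ and $\xi$ and let $m\to\infty$. By Theorem 1(b), when $\xi\le1/2$ no positive fraction can be kept with an error that vanishes uniformly over all unimodal densities. A little continuity makes a positive fraction possible. In this section, constants may depend on the fixed parameters.

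### 3.1 The critical fraction

**Theorem 2.** *Fix $0<\varepsilon<\xi<1$, let $k/m\to\kappa\in(0,\infty)$, and let $\kappa^*$ be as in (3).*

*(a) If $\kappa<\kappa^*$, there are filters $\mathcal T_m$ such that $\Delta(\mathcal T_m,f)\to0$ for every unimodal $f$ whose modulus of continuity satisfies $\omega_f(h)\log(1/h)\to0$ as $h\to0$. This includes every Hölder continuous unimodal density.*

*(b) If $\kappa>\kappa^*$, then for any procedures $\mathcal T_m$ and any $\delta>0$ there is a fixed, infinitely differentiable unimodal density $f$ on $[0,1]$ with $\limsup_m\Delta(\mathcal T_m,f)>1-\delta$.*

The filter uses bins of length of order $(\log m)/m$. In a bin holding $N$ $p$-values it keeps a random number of them, whose law depends only on $N$. Formally, this law is obtained by dividing a binomial generating function by a Poisson one. The quotient is only a signed measure, and the next proposition shows that a true probability law can take its place.

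**Proposition 4.** *Let $a>0$, $0<c<1$ and $\lambda_0>a/(1-c)$. There are constants $C,c_2>0$ and, for every $L\ge1$, probability laws $\pi_N$ on $\{0,\dots,N\}$ with the following property. If $\lambda\ge\lambda_0$, $N\sim\mathrm{Poisson}(L\lambda)$ and $Y\sim\pi_N$ given $N$, then the law of $Y$ is within $CL\lambda e^{-c_2L}$ in total variation of $\mathrm{Poisson}(cL(\lambda-a))$.*

**Proof.** Put $A=caL$ and define $\nu_N$ by
$$G_N(z)=(1-c+cz)^Ne^{-A(z-1)}=\sum_{y\ge0}\nu_N(y)z^y.$$
Then $G_N(1)=1$, and $\mathbb EG_N(z)=e^{cL(\lambda-a)(z-1)}$ is the desired generating function.

Fix $\lambda_1$ strictly between $a/(1-c)$ and $\lambda_0$, and define $r\in(0,1)$ by $r^2=a/\{(1-c)\lambda_1\}$. Call $N$ *good* if $N\ge L\lambda_1$. For good $N$, with $M=cN-A$, we have
$$A\le r^2c(1-c)N,\qquad cA\le r^2(1-c)M,\qquad M\ge c(\lambda_1-a)L. \tag{11}$$
The constant $c_2$ may decrease as we proceed.

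*Positivity.* Let $N$ be good, and put
$$b=\frac{1-(1-c)r(1-r)}{c+r(1-c)}\in(1,1/c].$$
Comparing coefficients in $(1-c+cz)G_N'=\{cN-A(1-c+cz)\}G_N$ gives
$$(1-c)(y+1)\nu_N(y+1)=(M+cA-cy)\nu_N(y)-cA\,\nu_N(y-1),$$
with $\nu_N(-1)=0$ and $\nu_N(0)>0$. Suppose that $\nu_N(y)>0$, $\nu_N(y)\ge r\nu_N(y-1)$ and $y+1\le bM$. By (11),
$$M+cA-\frac{cA}r-cy\ \ge\ bM\{c+r(1-c)\}-cy\ \ge\ r(1-c)(y+1).$$
Hence $\nu_N(y+1)\ge r\nu_N(y)$. By induction, $\nu_N(y)>0$ for all $0\le y\le bM$.

*The remaining coefficients.* Let $z=Re^{it}$ with $1\le R\le1/r$, and put $u=1-\cos t$. Since $|1-c+cz|^2=(1-c+cR)^2-2c(1-c)Ru$, the first inequality in (11) gives
$$|G_N(z)|\le G_N(R)\exp\Big[-Ru\Big\{\frac{c(1-c)N}{(1-c+cR)^2}-A\Big\}\Big]\le G_N(R)\le e^{M(R-1)}.$$
Fix such an $R>1$ with $b\log R>R-1$. Cauchy's estimate $|\nu_N(y)|\le R^{-y}e^{M(R-1)}$ now yields
$$\sum_{y>bM}|\nu_N(y)|\le Ce^{-c_2L}.$$

For good $N$, let $\pi_N$ be the normalized restriction of $\nu_N$ to $y\le bM$. This is a probability law on $\{0,\dots,N\}$, because $bM\le N$, and
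$$\sum_y|\pi_N(y)-\nu_N(y)|\le Ce^{-c_2L}. \tag{12}$$
For all other $N$, let $\pi_N$ be the point mass at zero.

*Counts that are not good.* These have probability at most $e^{-c_2L}$. Moreover, $|1-c+ce^{it}|\le v$ with $v=1-c(1-c)u$, so
$$\mathbb E\big[|G_N(e^{it})|;\,N<L\lambda_1\big]\le e^{-cLu\{(1-c)\lambda-a\}}\;\mathbb P\{\mathrm{Poisson}(L\lambda v)<L\lambda_1\}.$$
Both factors are at most one. Fix $u_0>0$ with $\lambda_0(1-u_0)>\lambda_1$. For $u\ge u_0$, the first factor is at most $e^{-c_2L}$. For $u<u_0$, Chernoff's bound gives the same estimate for the second.

Together with (12), this shows that the characteristic functions of $Y$ and of the target differ by at most $Ce^{-c_2L}$. By Fourier inversion, so do their point probabilities. Sum over $y\le3L\lambda$, beyond which the target has mass at most $e^{-L\lambda}$. ∎

**Proof of Theorem 2(a).** Choose $c$ with $\kappa/\xi<c<\eta/(1-\varepsilon)$. The second inequality is equivalent to $1-\varepsilon>a/(1-c)$, so Proposition 4 applies with $\lambda_0=1-\varepsilon$. Put
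$$n=m-m^{2/3},\qquad D=\Big\lfloor\frac{c_2n}{2\log m}\Big\rfloor,\qquad L=\frac nD.$$
Sort the first $N_0\sim\mathrm{Poisson}(n)$ $p$-values into $D$ equal bins. In a bin with $N$ points, draw $Y\sim\pi_N$ and select $Y$ of the points at random. Return $k$ of the selected points, drawn at random without replacement. If $N_0>m$, or too few points are selected, return $P_1,\dots,P_k$.

Let $\bar f$ be obtained by averaging $f$ over each bin, and suppose first that the alternative density is $\bar f$. In the Poisson model the bins are independent, and the points are uniform within each. By Proposition 4, the selected points are within $Cne^{-c_2L}\le C/m$ of a Poisson process of intensity $cn\xi\bar f^*$. That process has at least $k$ points with probability tending to one, because $c\xi>\kappa$. Also $\mathbb P(N_0>m)\to0$. Thus $\Delta(\mathcal T_m,\bar f)\to0$, uniformly in $f$.

The input and target densities are bounded below by $1-\varepsilon$ and $\eta/\xi$. Pinsker's inequality, applied to both, therefore gives
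$$\Delta(\mathcal T_m,f)\le o(1)+C\sqrt m\,\|f-\bar f\|_2 .$$
For unimodal $f$, the oscillations over the bins add up to at most $2\sup f$. Since $m/D\asymp\log m$,
$$m\|f-\bar f\|_2^2\le2(\sup f)\,\frac mD\,\omega_f(1/D)\longrightarrow0.\qquad∎$$

### 3.2 Failure above the critical fraction

If $\kappa>\kappa^*$, the target sample is more informative than the data about the region where $f$ is small.

**Proof of Theorem 2(b).** Since $\kappa>\kappa^*$, we can choose $\zeta\in(0,1/4)$ and $v$ such that
$$v_1:=\frac{\xi(\eta+6\varepsilon\zeta)}{\kappa\varepsilon^2}<v<v_0:=\frac{1-\varepsilon}{\varepsilon^2}.$$
Let $g=(g_1,\dots,g_D)^\top$ consist of smooth orthonormal functions with integral zero and compact support in $(1-\zeta,1)$. For $\theta$ in a small cube around zero,
$$f_\theta(t)=6t(1-t)+\theta^\top g(t)$$
is a smooth unimodal density. It decreases on $(1/2,1)$, so it is at most $6\zeta$ on the support of $g$.

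Given $Y_1,\dots,Y_k$, define
$$\hat\theta=\frac{\xi}{\varepsilon k}\sum_ig(Y_i)-\int gf_0,\qquad E_\theta=\{m\|\hat\theta-\theta\|^2\le Dv\}.$$
For independent draws from $f^*_\theta$, the vector $\sqrt m(\hat\theta-\theta)$ is asymptotically centered normal, with covariance at most $v_1\mathrm{Id}$. The limiting probability of $E_\theta$ is therefore at least $\mathbb P(\chi^2_D\le Dv/v_1)$.

Now let the $Y_i$ be the output of $\mathcal T_m$, and give $\theta$ the uniform prior on the cube. We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It requires differentiability in quadratic mean, a nonsingular information matrix $\mathcal I_\theta$, uniformly consistent tests of $\theta$ against the complement of each neighborhood, and a prior density that is positive and continuous near $\theta$. It states that the total variation distance between the posterior law of $\sqrt m\,\theta$ and a normal law with covariance $\mathcal I_\theta^{-1}$ and data-dependent mean tends to zero in probability.

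These conditions hold at every interior $\theta$. Indeed, $\tilde f_\theta$ is affine in $\theta$ and bounded away from zero and infinity, and the sample mean of $g$ provides the tests. Furthermore,
$$\mathcal I_\theta=\varepsilon^2\int\frac{gg^\top}{\tilde f_\theta}\preceq\frac{\mathrm{Id}}{v_0}.$$
A normal law with covariance at least $v_0\mathrm{Id}$ gives any ball of radius $\sqrt{Dv}$ probability at most $\mathbb P(\chi^2_D\le Dv/v_0)$. This number thus bounds the upper limit of the prior average of $\mathbb P_\theta(E_\theta)$.

Comparing the two situations, we find
$$\liminf_m\ \mathbb E_{\rm prior}\,\Delta(\mathcal T_m,f_\theta)\ge\mathbb P(\chi^2_D\le Dv/v_1)-\mathbb P(\chi^2_D\le Dv/v_0).$$
The right side exceeds $1-\delta$ for large $D$. The reverse Fatou lemma then gives a fixed $\theta$ with $\limsup_m\Delta(\mathcal T_m,f_\theta)>1-\delta$. ∎

**Remark 2.** Our filters need only an upper bound $\varepsilon$ on the true proportion $\varepsilon'$. Replacing $f$ by $1-\varepsilon'/\varepsilon+(\varepsilon'/\varepsilon)f$ preserves unimodality and continuity, and the target (1) depends only on $\tilde f$ and $\xi$.

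## 4 Discussion

### 4.1 Comparison of experiments and Bernoulli factories

The smallest worst-case error over all procedures is a deficiency in the sense of Le Cam (1964). Related conversions include sample amplification (Axelrod et al., 2022), which enlarges a sample without changing its distribution, and sampling correctors (Canonne, Gouleakis and Rubinfeld, 2018), which restore a property such as monotonicity. Removing uniform noise by giving up copies is also the aim of quantum purification; see Cirac, Ekert and Macchiavello (1999), Bowles, Guţă and Adesso (2011) for conversion rates between qubit ensembles, and Li et al. (2026). We know of no earlier determination of the number of independent values that survive the subtraction of a uniform background from an unknown unimodal density.

The constant $\kappa^*$ is a worst-case ratio of Fisher informations, and the proof of Theorem 2(b) follows classical lines. For Hölder exponents above $1/2$, the equivalence with Gaussian white noise proved by Nussbaum (1996) suggests that this ratio can be attained. Theorem 2(a) attains it by deletion alone and, under unimodality, for every positive exponent. Truncating a signed kernel, as in Proposition 4, is a method used by Lou, Bresler and Pananjady (2024) for location models.

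Proposition 2 is a form of Bernoulli factory (Keane and O'Brien, 1994). Its hypergeometric recursion draws on Nacu and Peres (2005) and Łatuszyński et al. (2011). A cost inversely proportional to the slack was obtained for linear factories by Huber (2016). Our version uses monotone functions and block lengths chosen in advance, which is what allows it to run on signs with unequal means. The observation that greedy deletion cannot pass over a remaining point, used in Proposition 1, also appears in Akbarpour et al. (2021).

### 4.2 Cauchy shifts, several modes and the local FDR

The obstruction is already present in the sparse Cauchy shift model. Let $\varepsilon=m^{-\gamma}$ with $1/2<\gamma<1$, fix $\xi$, and let $k/m\to\kappa$. A shift $\mu$ gives $\int(f-1)^2=\mu^2/2$ and $\sup f\le\mu^2+2$. Compare $\mu=0$ with $\mu=m^{\gamma-1/2}$, for which $\varepsilon\sup f\to0$. By Lindeberg's theorem, the log-likelihood ratios under $\mu=0$ are asymptotically $N(-\sigma^2/2,\sigma^2)$. Here $\sigma^2=1/2$ for the data and $\sigma^2=\kappa/(2\xi^2)$ for the target. If $\kappa>\xi^2$, the two targets are therefore further apart than the two input laws, and no procedure has vanishing error at both shifts.

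Unimodality enters Theorem 1(a) only through the bound $\sum_lv_{j,l}\le5$. If $f$ has at most $2M$ monotone pieces, this bound becomes $4M+1$. The same filter then has error at most $CM\Lambda\log(e/\Lambda)$.

Our results concern the joint law of the retained values and not their labels. Given the data, hypothesis $i$ is null with probability $(1-\varepsilon)/\tilde f(P_i)$, whether or not it is kept. The filtered sample serves for inference about the shape of $f$. Its members should not automatically be declared discoveries.

### Conclusions

Independence has a cost that the count $\xi m$ does not show. Over all unimodal alternatives and for $\xi\le1/2$, the threshold for the number of independent enriched values is (2). With fixed parameters and the continuity condition of Theorem 2, the critical fraction is (3).

Three questions remain open: the exact order of the error as $k/k^*\to0$, the boundary case $\kappa=\kappa^*$, and whether Theorem 2(a) holds for unimodal densities that are merely uniformly continuous.
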